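# Uncomputable Self-Interference Thresholds in Full-duplex Relay-assisted Multiple Access

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how the stability of a relay-assisted multiple access network depends on the self-interference coefficient $g$ of its full-duplex relays. The users are saturated, the receivers have multi-packet reception, and the links undergo memoryless Rayleigh fading. With one relay, the queue is known to be stable exactly when $g$ exceeds an explicit threshold. We consider finitely many relays, each assisting one user and transmitting whenever it has a packet, and we allow the mean power of each link to be chosen separately. Take any union of rational open intervals that an algorithm can list. We construct a network with rational parameters that is stable when $g\in[0,1]$ lies in this set and transient otherwise. In particular, one fixed network is stable exactly when $g>g^*$, where $g^*$ is not a computable number. Another is stable for every rational $g$ and unstable for 99% of all $g$. The networks are very large and use exact equalities between link powers.

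## I. Introduction

A full-duplex relay can receive while it transmits, provided that it cancels enough of its own signal. Pappas, Kountouris, Ephremides and Traganitis [1] found that, under random access with multi-packet reception (MPR), good cancelation has a price. Self-interference limits the flow of packets into a busy relay, and removing it can make the relay queue unstable. For one relay, their stability condition shows that the stable values of the self-interference coefficient $g$ form an interval with an explicit endpoint.

With several relays, the inflow of each is also limited by the transmissions of the others. The design question remains the same: for which $g$ are the queues stable? Even without a closed form, one might expect a threshold that can be computed numerically or enclosed by converging bounds. In this work we show that, for general link powers, there need not be a threshold, and that a threshold which does exist need not be computable.

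### A. Related Work

A single relay with saturated users was analyzed in [2] for half-duplex and in [1], [3] for full-duplex operation. Two relays were considered in [4], analytically for the collision channel and by simulation for MPR. Inner and outer bounds for one relay with bursty users appear in [5]. The main tools for interacting queues are dominant systems [6] and Szpankowski's recursive criterion [7]. They rely on busy queues hurting each other, whereas a busy relay can help another by blocking its arrivals.

Gamarnik [8] proved that stability is undecidable for constrained random walks. Gamarnik and Katz [9] did so for priority queueing networks with deterministic arrival and service times. Baeumer and Kresin [10] recently proved that stationarity of signed Hawkes processes is undecidable when the dimension is part of the input. These constructions prescribe the transition rules, or the coefficients of the fluid equation, exactly. Uncomputable phase diagrams and transition points are known for infinite quantum spin lattices [11], [12]. We are not aware of a previous finite queueing network with rational parameters and an uncomputable stability threshold.

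We borrow several ideas. Induced Markov chains and their velocity fields are described in [13]. Making a machine compute from every configuration by recursive calls is due to Hooper [14]; see also [15], [16]. Undoing a computation from its history is due to Bennett [17]. Stacks are encoded as real numbers as in [18], and machine mortality was linked to the stability of continuous piecewise linear maps in [19]. The combination of a mortal machine with a scale that outgrows the noise is also the strategy of [10].

### B. Contribution

We keep the saturated users, the common destination and the physical layer of [1], and allow many relays with individually chosen link powers. For any rational SINR threshold, we prove that every effectively open set is exactly the stability set in $g$ of some such network (Theorem V.1).

The main obstacle is that fading never allows one node to block another completely. Queues that should be empty keep receiving packets, and they interfere with all other nodes. The large queues therefore move at velocities determined by multidimensional stationary distributions for which we have no formula. We arrange the link powers so that, by symmetry, these distributions affect the computation through a single number $\beta(g)$. The network performs exact arithmetic up to powers of this number, and also takes it as its input. The recursion theorem then removes the distortion between $\beta(g)$ and $g$.

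Section II gives the model. Section III constructs networks whose queues iterate a piecewise linear map, and Section IV shows what such maps can compute. Section V contains the main theorem, and Section VI concludes. The longer proofs are in the appendices.

## II. System Model

### A. Network Model

There are $n$ saturated users, $m\le n$ full-duplex relays with infinite buffers, and one destination. Time is slotted. User $i$ transmits in each slot with probability $q_i$, independently of everything else. A relay is *busy* if its queue is not empty, and a busy relay always transmits ($q_0=1$ in the notation of [1]).

Relay $j$ assists user $j$ only. It stores a packet of that user when it decodes the packet and the destination does not. A packet leaves the relay when the destination decodes it. Acknowledgements are immediate and reliable.

### B. Physical Layer Model

The power received at node $j$ from a transmitting node $i$ is exponential with mean $h(i,j)>0$. The noise power is 1. When relay $j$ transmits, its residual self-interference is exponential with mean $\xi g$ times the mean power it receives from its own user. Here $g\in[0,1]$ is common to all relays, and $g=0$ is perfect cancelation. All fading variables are independent across links and slots.

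A packet is decoded when its SINR is at least $\gamma$. If $\mathcal T$ is the set of transmitters, the success probability on a link in use is

$$
P^j_{i/\mathcal T}=e^{-\gamma/h(i,j)}\,(1+\gamma\xi g)^{-\mathbf 1\{j\in\mathcal T\}}\prod_{k\in\mathcal T\setminus\{i,j\}}\Big(1+\gamma\frac{h(k,j)}{h(i,j)}\Big)^{-1}.\tag{1}
$$

This is equation (1) of [1], with the fading parameter of each link absorbed into $h$ and with $\xi$ in place of $r^\alpha$. A *network* is a finite list of positive rational values for $\gamma$, $\xi$, $q_i$ and $h(i,j)$.

### C. Queue Stability

The relay queues form a Markov chain $Q(t)$ whose increment law depends only on the set $A(t)$ of busy relays. Adding a packet to one relay, removing a packet from one busy relay, and changing nothing all have positive probability. Hence the chain is irreducible and aperiodic.

**Definition 1.** The network is *stable* at $g$ if $Q$ is positive recurrent.

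Equivalently, every queue length has a proper limiting distribution, which is the definition used in [1].

**Definition 2.** A subset of $\mathbb R$ is *effectively open* if it is the union of the rational open intervals listed by some program. The list may be empty, finite or infinite.

We write $Q_{\mathcal Z}$ for the total content of a set $\mathcal Z$ of relays, and $\|\cdot\|$ for the maximum norm.

## III. Stability Analysis for the Relay Queues

### A. Construction of the Network

Fix rational $\gamma>0$ and $q\in(0,1]$. A *wiring matrix* is an $L\times L$ matrix $W$, with $L\ge3$ and entries in $\{-1,0,1\}$, such that $W_{kk}=W_{k+1,k}=0$. Indices are taken modulo $L$. The network of $W$ has $m=3L+L^2$ relays.

* The *data relays* form groups $G_k=\{k1,k2,k3\}$, for $1\le k\le L$.
* The *clocks* are the relays $a_k$ and $b_{kl}$, for $l\ne k$. We write $b_k=b_{k,k+1}$ and call the other $b_{kl}$ *decoys*. The only *predecessor* of $b_{kl}$ is $a_k$. The predecessors of $a_l$ are all the $b_{kl}$.

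The $m$ assisted users transmit with probability $q$. Three further *persistent* users have no relay and always transmit.

The destination receives mean power $P_d$ from each relay and $\varepsilon$ from each user. The mean power of a link into relay $j$ is $P_j$ times a factor, where $P_j=1$ for data relays and $P_j=P_c$ for clocks. The factor is $1/\varepsilon$ for a *jamming link*, $2+1/\gamma$ for a *data link*, and 1 for every other link.

The jamming links go:

1. into each clock, from every other clock except its predecessors;
2. into $b_k$, from the three relays of $G_k$;
3. into each decoy, from the three persistent users;
4. into each relay of $G_k$, from $a_k$.

A relay is *jammed* in a slot if one of its jammers transmits.

For $l\ne k$, each relay of $G_l$ has exactly two data links from $G_k$. They come from $\{k1,k2\}$ (*type 0*) or from $\{k1,k3\}$ (*type 1*). The types of $(l1,l2,l3)$ are $(1,1,0)$ if $W_{lk}=1$, $(0,0,1)$ if $W_{lk}=-1$, and $(0,0,0)$ if $W_{lk}=0$.

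### B. Evolution of Large Queues

The clocks drain the groups one at a time, in cyclic order, while the other groups fill slowly. Group $k$ stores the number $z_k=Q_{k1}-Q_{k3}$. As it drains, its relays fall silent at times that differ in proportion to $z_k$. During that interval the data links write a multiple of $z_k$ into the other groups.

To describe this, take numbers $p^+,p^-$ and put

$$
\varphi(y)=\begin{cases}p^+y,&y\ge0,\\ p^-y,&y\le0,\end{cases}\qquad \beta=p^--p^+ .
$$

Let $\Psi:\mathbb R^L\to\mathbb R^L$ be the result of performing, for $k=1,\dots,L$ in this order,

$$
z_l\leftarrow z_l+W_{lk}\varphi(z_k)\ \ (l\ne k),\qquad z_k\leftarrow0.\tag{2}
$$

The map $\Psi$ is Lipschitz and positively homogeneous. We call it *nilpotent* if some iterate is identically zero. We call it *escaping* if there are $z^*$, $\Lambda>1$ and $\delta,C>0$ such that every sequence with

$$
\|z^{(0)}-z^*\|\le\delta,\qquad\|z^{(r+1)}-\Psi(z^{(r)})\|\le\delta\Lambda^{2r/3}\tag{3}
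$$

satisfies $\Lambda^r/C\le\|z^{(r)}\|\le C\Lambda^r$ for all $r$.

**Theorem III.1.** *From $\gamma$, $q$ and $W$ one can compute positive rational $\xi,P_c,P_d,\varepsilon$, and a program evaluating two functions $p^\pm(g)$ to any accuracy, such that:*

1. *$\beta(g)$ is continuous and strictly decreasing on $[0,1]$, with values in $(1,2)$;*
2. *if $\Psi$ is nilpotent for the slopes $p^\pm(g)$, the network is stable at $g$;*
3. *if $\Psi$ is escaping for these slopes, the network is transient at $g$.*

*Proof.* See Appendix A. ∎

*Note:* The decoys are always jammed and store no information. Their purpose is to make the stray packets at the idle clocks exchangeable, so that the same two slopes apply to every pair of wired groups.

## IV. Computation by the Relay Queues

The next theorem is deterministic. It shows that one wiring matrix can test whether the unknown number $\beta$ belongs to a prescribed set.

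**Theorem IV.1.** *From a program for an effectively open set $V$ one can compute a wiring matrix $W$ with the following property. For all $p^\pm$ with $\beta\in(1,2)$, the map $\Psi$ is nilpotent if $\beta\in V$ and escaping if $\beta\notin V$.*

*Proof.* See Appendix B. ∎

## V. The Stability Set

**Theorem V.1.** *Let $\gamma>0$ and $q\in(0,1]$ be rational, and let $U$ be effectively open. There is a network as in Section II, with SINR threshold $\gamma$, that is stable for every $g\in[0,1]\cap U$ and transient for every $g\in[0,1]\setminus U$. Its assisted users transmit with probability $q$, and three further users always transmit. The network can be computed from $\gamma$, $q$ and a program for $U$.*

*Proof.* Let $V_e$ be the open set listed by program $e$. Theorems IV.1 and III.1 give, computably in $e$, a network $\mathcal N_e$ and a function $\beta_e$. This network is stable if $\beta_e(g)\in V_e$ and transient otherwise.

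Put $F=[0,1]\setminus U$. The set $\mathbb R\setminus\beta_e(F)$ is effectively open, uniformly in $e$. Indeed, list a rational interval $I$ upon finding a finite cover of $[0,1]$ by rational closed subintervals, each of which either lies in a listed interval of $U$ or has $\beta_e$-image disjoint from $\bar I$. The second condition can be verified from the endpoints, since $\beta_e$ is monotone. Every listed $I$ avoids $\beta_e(F)$. By compactness, every $I$ whose closure avoids $\beta_e(F)$ is listed.

Kleene's recursion theorem [20] states that every total computable transformation of programs has an input program that behaves exactly like its output program, and that such an input can be computed. We thus obtain $e$ with $V_e=\mathbb R\setminus\beta_e(F)$. Since $\beta_e$ is injective, $\beta_e(g)\in V_e$ if and only if $g\in U$. ∎

**Corollary V.2.** *For each such $\gamma$ and $q$:*

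1. *There is a fixed network that is stable exactly when $g>g^*$, where $g^*\in(0,1)$ is not computable. No algorithm decides the stability of this network for all rational $g$, and none produces lower bounds converging to $g^*$.*
2. *No algorithm distinguishes the networks that are stable for all $g\in[0,1]$ from those that are transient for all $g\in[0,1]$.*
3. *For every $\eta>0$, some network is stable for all rational $g\in[0,1]$ and transient on a set of measure greater than $1-\eta$.*

*Proof.* For the first claim, let $\mathcal K\subset\{1,2,\dots\}$ be the halting set and $g^*=\frac12-\sum_{k\in\mathcal K}4^{-k}$. Enumerating $\mathcal K$ gives upper bounds converging to $g^*$, so $U=(g^*,\infty)$ is effectively open. Computing $g^*$ would decide $\mathcal K$. A stability test would compute $g^*$ by bisection, and converging lower bounds would compute it together with the upper bounds.

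For the second claim, take $U=\mathbb R$ if a given program halts and $U=\emptyset$ otherwise. For the third, enumerate the rationals and cover them by rational intervals of total length less than $\eta$. ∎

**Remark 1.** The constructed $\xi$ is small. Only the product $\xi g$ enters (1), so for any larger $\xi'$ the same stability pattern appears, rescaled, in the range $0\le g\le\xi/\xi'$ of nearly perfect cancelation.

**Remark 2.** The link powers are chosen individually and are not reciprocal. The proof uses exact equalities between them, and it uses $q_0=1$. We make no claim about generic link powers or about powers determined by distance alone.

## VI. Conclusions

We showed that the explicit stability condition for one full-duplex relay has no algorithmic extension to arbitrary multi-relay networks. With two hops, one destination and memoryless fading, any effectively open set can be the set of stable self-interference coefficients. In particular, a sharp threshold can exist without being computable.

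A general stability test must therefore restrict the network. It remains open how few relays suffice for uncomputability, and whether it persists under channel reciprocity or pure path loss.

## Appendix A. Proof of Theorem III.1

Until $\varepsilon$ is fixed, $C$ denotes constants that are computable from $W,\gamma,q$ and independent of $\varepsilon$ and $g$. The symbol $O(\varepsilon)$ denotes a function of $g$ whose absolute value *and Lipschitz constant* are at most $C\varepsilon$.

***Arrival and service rates.*** Put $c=1/(100L)$ and $\xi=c/\gamma$. Let $n_j$ be the number of data links into relay $j$, which is $2(L-1)$ or 0. Let $e_j(A)$ count those coming from relays outside $A$. Define

$$
\mu(A)=\frac{e^{-\gamma/P_d}}{(1+\gamma)^{|A|-1}},\qquad
\rho_j(g)=\frac{q\big(1-\frac{q\gamma}{1+\gamma}\big)^{m-1}e^{\gamma/P_d-\gamma/P_j}}{(1+\gamma)^3\,2^{n_j}\,(1+cg)} .
$$

Choose rational $P_d$, and then $P_c$, so that $1+4c<\rho_j(0)<1+5c$ for data relays and for clocks. Then $1+2c\le\rho_j(g)\le1+5c$ on $[0,1]$. We write $\rho$ for the common value at the data relays.

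An interferer on an ordinary link contributes the factor $1/(1+\gamma)$ to (1). On a data link it contributes half of that, and on a jamming link at most $\varepsilon/\gamma$. A direct transmission succeeds with probability at most $e^{-\gamma/\varepsilon}$. The coefficient $g$ enters only through $1/(1+cg)$. Hence the mean increment $d_j(A)$ of $Q_j$ satisfies

$$
\frac{d_j(A)}{\mu(A)}=O(\varepsilon)+\begin{cases}-\mathbf 1\{j\in A\},& j\text{ jammed},\\ 2^{e_j(A)}\rho_j(g)-1,& j\in A\text{ not jammed},\\ 2^{e_j(A)}\rho_j(0)/(1+\gamma),& j\notin A\text{ not jammed}.\end{cases}\tag{4}
$$

There is thus a computable $\kappa\in(0,1)$ such that, for small $\varepsilon$:

* **(D1)** A relay that is not jammed has drift at least $\kappa$.
* **(D2)** If all relays of a set $\mathcal Z$ are jammed, the drift of $Q_{\mathcal Z}$ is at most $-\kappa$ when $Q_{\mathcal Z}>0$, and at most $\kappa^2/4$ when $Q_{\mathcal Z}=0$.

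***Velocities.*** Call a set $S$ of relays *closed* if every relay outside $S$ is jammed whenever all of $S$ is busy. If $S$ is kept permanently busy, the other queues form an *induced chain* $Y$. By (D2), its mean time to reach 0 from $y$ is at most $\|y\|_1/\kappa$. By Azuma's inequality, its return time $\tau$ to 0 satisfies $\Pr(\tau>u)\le Ce^{-u/C}$. The *velocity* of relay $j$ is its stationary mean drift,

$$
v_j^S=\frac{\mathbb E_0\sum_{u<\tau}d_j(S\cup\operatorname{supp}Y_u)}{\mathbb E_0\tau}.
$$

The tail bound lets us compute $v_j^S$ to any accuracy by truncation. Moreover,

$$
v_j^S=d_j(S)+O(\varepsilon).\tag{5}
$$

To see this, subtract $d_j(S)$ from each summand. The term $u=0$ vanishes, and $\mathbb E_0(\tau-1)\le C\varepsilon$ by (4). This gives the bound on the absolute value, and it also controls the dependence of the summands on $g$.

For the dependence of the chain on $g$, run it at $g$ and $g'$ with the same access and fading variables. Only arrivals at jammed relays depend on the coefficient, and they do so monotonically. By (4), the copies separate in a given slot with probability at most $C\varepsilon|g-g'|$. A separation in slot $u$ changes the numerator and the denominator by at most $C(u+1)$ in expectation. Summing against $\Pr(\tau>u)$ proves (5).

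Let $S_k^+$ consist of $a_k$ and all data relays except $k3$. Let $S_k^-$ consist of $a_k$ and all data relays except $k1,k2$. Both sets are closed.

**Lemma 1.** *Let $S$ be closed and contain all data relays outside $G_k$, and let $l\ne k$.*

1. *The relays of $S\cap G_k$ have equal velocities.*
2. *We have $v^S_{l1}=v^S_{l2}$. If $G_k\subset S$ or $G_k\cap S=\emptyset$, then also $v^S_{l1}=v^S_{l3}$.*
3. *There are $p^+=\rho+O(\varepsilon)$ and $p^-=2\rho+O(\varepsilon)$, independent of $k$ and $l$, such that*

$$
v^S_{l1}-v^S_{l3}=\begin{cases}W_{lk}\,p^+|v^S_{k1}|,&S=S_k^+,\\ -W_{lk}\,p^-|v^S_{k3}|,&S=S_k^-.\end{cases}
$$

*Proof.* The data relays outside $G_k$ and the persistent users transmit in every slot. Call them the background. Fading is independent across receivers, so the background affects each receiver only through the multiset of its mean powers there.

Each relay of $G_k$ has $2(L-1)$ data links from the background, and its other background links are ordinary. Hence the joint transition law of $G_k$ and the clocks does not depend on $W$. It is invariant under permutations of $G_k$, with the users permuted along with their relays. This gives part 1.

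The drift of $j\in G_l$ is a function of $\big(|A|,e_j(A),\mathbf 1\{a_l\in A\}\big)$, and this function is the same for all $j,l,k$. Relays $l1$ and $l2$ have the same type. If $G_k\subset S$, then $e_j=0$ for both types. If $G_k\cap S=\emptyset$, exchanging $k2$ and $k3$ preserves the induced chain and exchanges the types. This gives part 2.

Every $b_{il}$ other than $b_k$, whether a decoy or not, has exactly three jamming links from the background. All other background links into clocks are ordinary. The links between clocks are invariant under all permutations of the indices. The induced chain of $S_k^\pm$ is therefore invariant under every permutation of the indices that fixes $k$ and $k+1$. Rotating the indices identifies the chains for different $k$.

Consequently, the stationary law of $\big(|A|,A\cap G_k,\mathbf 1\{a_l\in A\}\big)$ is the same for all $k$ and all $l\notin\{k,k+1\}$. The same holds for the velocity of type 1 minus that of type 0, and for the velocity of the relays in $S\cap G_k$. By (4) and (5), after division by $\mu(S)$, the former is $2\rho-\rho+O(\varepsilon)$ for $S_k^+$ and $2\rho-4\rho+O(\varepsilon)$ for $S_k^-$. The latter is $-1+O(\varepsilon)$. For $l=k+1$ we have $W_{lk}=0$, and all three types agree. ∎

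Thus $\beta=\rho+O(\varepsilon)$, while $\rho'(g)\le-c/2$. Fix a rational $\varepsilon$ so small that (D1), (D2) and part 1 of the theorem hold, and that each $v_j^S/\mu(S)$ is within $c$ of the main term of (4). All constants so far are explicit, so this choice is computable.

From now on $g$ is fixed. Constants may depend on the network and on $g$, but not on the initial state.

***Fluctuations.*** For $M\ge1$ let $\Delta(t)=(M+t)^{2/3}$. Let $\zeta$ be the first time $t$ at which one of the following fails for some $s\le t$ and some relay $j$.

* **(E1)** $\big|Q_j(t)-Q_j(s)-\sum_{u=s}^{t-1}d_j(A(u))\big|\le\Delta(t)$.
* **(E2)** If $S=A(s)$ is closed and stays busy throughout $[s,t)$, then $\big|\sum_{u=s}^{t-1}d_j(A(u))-(t-s)v_j^S\big|\le\Delta(t)$.

Apply Azuma's inequality to (E1). For (E2), split the induced chain at its visits to 0. The centered sums over complete cycles are i.i.d. with exponential tails, so Bernstein's inequality applies. The tail bound on $\tau$ controls the incomplete cycle. Union bounds give

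$$
\Pr(\zeta=t)\le C(t+1)^2e^{-(M+t)^{1/3}/C}.
$$

For all large $M$, uniformly in the initial state,

$$
\Pr(\zeta<\infty)\le\tfrac12,\qquad\mathbb E[\zeta;\zeta<\infty]\le1.\tag{6}
$$

Suppose that $t<\zeta$, that a closed set $S$ is busy throughout $[s,t)$, and that the other relays hold $O(\Delta(t))$ packets at time $s$. By (D2) and (E1), within $O(\Delta(t))$ slots either those relays are simultaneously empty or the interval ends. Hence

$$
Q_j(t)-Q_j(s)=(t-s)v_j^S+O(\Delta(t)),\qquad j\in S.\tag{7}
$$

***Stages.*** *Step* $k$ consists of the following two *stages*, and a *round* consists of steps $1,\dots,L$.

| Stage | Old clock | New clock | $\mathcal H$ | $\mathcal Z$ |
|---|---|---|---|---|
| Drain | $b_{k-1}$ | $a_k$ | $G_k\cup\{b_{k-1}\}$ | all clocks except $b_{k-1},a_k$ |
| Handover | $a_k$ | $b_k$ | $\{a_k\}$ | $G_k$ and all clocks except $a_k,b_k$ |

The remaining relays, namely the new clock and the data relays outside $G_k$, form the set $\mathcal F$. The list of jamming links gives four facts.

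* **(S1)** All jammers of relays in $\mathcal F$ lie in $\mathcal Z$.
* **(S2)** The new clock jams every relay of $\mathcal H$.
* **(S3)** All of $\mathcal Z$ is jammed if the old clock is busy, and also if the new clock and some relay of $\mathcal H$ are busy.
* **(S4)** The set $\mathcal Z$ of the next stage is contained in $\mathcal Z\cup\mathcal H$.

A stage is *ready* at time $s$ if $Q_{\mathcal Z}(s)\le2m\Delta(s)$ and the old clock holds more than $K\Delta(s)$ packets. It ends, and the next stage starts, at the first $t>s$ with $Q_{\mathcal H}(t)=0$.

**Lemma 2.** *For a sufficiently large $K$, the following holds with constants independent of $M$. Let a stage be ready at $s$ and end at $t$, and put $\ell=Q_{\mathcal H}(s)$. Then $\min(t,\zeta)\le s+C\ell$. If $t<\zeta$, then:*

1. *$Q_{\mathcal Z}(t)\le2m\Delta(t)$, and each relay of $\mathcal F$ gains at least $\ell/C$ packets.*
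2. *Apart from $O(\Delta(t))$ slots, the stage consists of at most four intervals, called pieces. On each piece (7) holds with $S=\mathcal F\cup T$, where the nonempty set $T\subset\mathcal H$ consists of the relays that have not yet emptied.*

*Proof.* Let $s'=s+\lceil K\Delta(s)\rceil$. The old clock loses at most one packet per slot, so it is busy throughout $[s,s')$. For $u\ge s'$,

$$
\Delta(u)\le\Delta(s)+(u-s)^{2/3}\le(K^{-1}+K^{-1/3})(u-s).\tag{8}
$$

Consider times $u\le t$ with $u<\zeta$. Suppose that $\mathcal Z$ is jammed throughout $[s,u)$. By (D2) and (E1), it is nonempty in at most $\kappa(u-s)/4+3m\Delta(u)/\kappa$ of these slots. Each $j\in\mathcal F$ has drift at least $-1$ in those slots, and at least $\kappa$ in the others by (S1) and (D1). For $u\ge s'$ and large $K$, (8) now gives

$$
Q_j(u)-Q_j(s)\ge\kappa(u-s)/2-C\Delta(u)\ge\kappa(u-s)/4.\tag{9}
$$

By (S3) and induction on $u$, the set $\mathcal Z$ stays jammed during the stage and $\mathcal F$ stays busy from $s'$ on.

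From $s'$ on, $Q_{\mathcal H}$ has drift at most $-\kappa$ by (S2). Since $s'-s\le\ell$, (E1) and (8) give $u-s\le C\ell$. Also $t-s\ge\ell/4$, so (9) gives the gain in part 1.

By (D2), (E1) and (8), the set $\mathcal Z$ empties at some time in $[s,s']$. Applying (E1) from the last time it was empty gives $Q_{\mathcal Z}(u)\le2m\Delta(u)$ for $u\ge s'$. In the same way, a relay of $\mathcal H$ that has been empty at or after $s'$ holds $O(\Delta(t))$ packets for the rest of the stage.

Cut $[s',t]$ at the times when the relays of $\mathcal H$ are first empty in this interval. Each set $\mathcal F\cup T$ with $T\ne\emptyset$ is closed by (S2) and (S3), so (7) applies. After the last cut $Q_{\mathcal H}=O(\Delta(t))$, and the stage ends within $O(\Delta(t))$ slots. ∎

By (S4), the next stage is ready whenever $\ell/C>K\Delta(t)$. A stage multiplies the total content of the network by at most a constant.

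***Rounds.*** In this part all stages are assumed to be ready and to end before $\zeta$, and $\Delta$ is evaluated at the end of the period considered. Let $N$ be the length of the longest data queue.

Measure the *length* of a piece as $\mu(S)$ times its number of slots. Per unit length, by (4), (5) and the choice of $\varepsilon$:

* relays of $T$ lose between $1-c$ and $1+c$;
* relays of $\mathcal F$ with $e_j(S)=0$, including the new clock, gain at most $6c$;
* data relays of $\mathcal F$ gain at most $3+21c$, and gain at least 3 during a handover.

Call step $k$ *regular* if at its start $Q_{a_k}=O(\Delta)$, $Q_{k1}-Q_{k2}=O(\Delta)$, and every relay of $G_k$ holds at least $2Q_{b_{k-1}}-O(\Delta)$ packets.

A step preceded by $L$ complete steps is regular, with uniform constants. The first condition holds because $a_k\in\mathcal Z$ in the previous handover. The second holds because $G_k$ was left with $O(\Delta)$ packets in its previous step, and $k1,k2$ have had equal velocities since then by Lemma 1. For the third, $b_{k-1}$ began the previous handover with $O(\Delta)$ packets and grew at rate at most $6c$, while each relay of $G_k$ grew at rate at least 3.

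**Lemma 3.** *A round of regular steps changes $(z,N)$ to $(z',N')$, where*

$$
z'=\Psi(z)+O(\Delta),\qquad N'\le N/2+C\|z\|+O(\Delta).\tag{10}
$$

*The total content at its end is at most $mN'+O(\Delta)$.*

*Proof.* Consider step $k$, and omit errors $O(\Delta)$. By regularity, $b_{k-1}$ empties before any relay of $G_k$. While $G_k\subset T$, Lemma 1 shows that all differences within groups are unchanged.

If $z_k>0$, relay $k3$ empties next. The remaining piece has $S=S_k^+$ and lasts $z_k/|v^S_{k1}|$ slots. If $z_k<0$, the remaining piece has $S=S_k^-$ and lasts $|z_k|/|v^S_{k3}|$ slots. In both cases $z_l$ changes by $W_{lk}\varphi(z_k)$, by part 3 of Lemma 1. The handover changes no $z_l$ with $l\ne k$, by part 2, and leaves $G_k$ empty. This is (2).

The drain stage has length at most $N/(1-c)$, of which at most $|z_k|/(1-c)$ has $G_k\not\subset T$. The handover then has length at most $6cN/(1-c)^2$. Thus each data relay outside $G_k$ gains at most

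$$
30cN+4|z_k|\le N/(3L)+4|z_k|.
$$

Over the round these gains total at most $(e^{1/3}-1)N+C\|z\|$, where $N$ and $z$ now denote the initial values. Each data relay is emptied once in the round, which gives (10). At the end, only $b_L$ among the clocks holds more than $O(\Delta)$ packets, and it holds at most $N'/2+O(\Delta)$. ∎

***Starting the clocks.*** Let $\Gamma$ be the minimum of $Q_{\mathcal Z}$ over the $2L$ stages. We claim that if $\Gamma>0$, some minimizing $\mathcal Z$ is entirely jammed.

Suppose first that some clock is not jammed. It is not a decoy. It is not $b_k$, since then $Q_{\mathcal Z}=0$ for handover $k$. So it is some $a_k$, and only $a_k$ and its predecessors can be busy clocks. For drain stage $k$, the quantity $Q_{\mathcal Z}$ is then the content of the decoys. This is minimal, since every $\mathcal Z$ contains all decoys. As $\Gamma>0$, some decoy $b_{ik}$ is busy. It is itself jammed, and it jams all other clocks except $a_k$.

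Suppose instead that all clocks are jammed. The claim is clear unless the minimum is attained by a handover $k$ with $a_k$ empty. In that case drain stage $k+1$ also attains it. This proves the claim.

By (D2), $\Gamma$ has drift at most $-\kappa$ while positive. It therefore reaches 0 in mean time at most $\Gamma/\kappa$.

***Proof of stability.*** Let $\Psi^{r_0}=0$. We will choose an integer $R>r_0+1$, and then $M$.

An *attempt* proceeds as follows. Wait until $\Gamma=0$, and select a stage with $Q_{\mathcal Z}=0$. With probability bounded below in terms of $M$, the next $M$ slots each add a packet to its old clock and change nothing else. If they do not, the attempt fails. If they do, restart time at 0 and follow the stages until $R$ complete rounds have ended or $\zeta$ occurs. This *run*, and the attempt, succeed if the rounds end before $\zeta$.

Before $\zeta$, the old clock of the $i$-th stage holds at least $(M+s)/C_i$ packets at its start $s$, with $C_i$ independent of $M$. This is clear for $i=1$. If it holds for $i$, Lemma 2 gives $M+t\le(C_i+C)\ell$, while the next old clock holds at least $\ell/C$. Hence all stages of the run are ready if $M$ is large in terms of $R$.

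By (6), each attempt succeeds with probability bounded below. After a failure, $\Gamma$ is at most $m$ times the time elapsed since the stage was selected. By (6) again, the mean time lost to failures is bounded independently of the initial state $x$. The successful run therefore starts after mean time at most $\|x\|_1/\kappa+O(1)$. Its initial total content $n\ge M$ satisfies

$$
\mathbb En\le C_0\|x\|_1+O(1),\qquad C_0=1+m/\kappa .
$$

This run lasts $O(n)$ slots, so $\Delta=O(n^{2/3})$. All steps after its first complete round are regular. After $r_0$ further rounds, (10) gives $z=O(\Delta)$. At that time $N\le C'n$, with $C'$ independent of $R$ and $M$. Each later round halves $N$ up to $O(\Delta)$, so the final total content is at most

$$
mC'2^{-(R-r_0-1)}n+O(n^{2/3}).
$$

Choose $R$ so that the coefficient of $n$ is at most $1/(4C_0)$. The end $\theta$ of the successful run is then a stopping time with

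$$
\mathbb E_x\|Q(\theta)\|_1\le\|x\|_1/2+O(1),\qquad\mathbb E_x\theta=O(1+\|x\|_1).
$$

Thus $\mathbb E_x\|Q(\theta)\|_1\le\|x\|_1-\mathbb E_x\theta/C$ outside a finite set. For an irreducible chain with bounded jumps, this implies positive recurrence by Foster's criterion with stopping times [21, Ch. 8]. This proves part 2.

***Proof of transience.*** Let $z^*,\Lambda,\delta$ be as in (3), and take $M=n$ large. Start with $n$ packets in $b_L$ and all other clocks empty. Give each data relay between $2n$ and $Cn$ packets, with $Q_{l1}=Q_{l2}$ and $z=nz^*+O(1)$. Steps are then regular from the outset. We work on the event $\zeta=\infty$.

Put $n_r=\Lambda^rn$, and let $t_r$ be the start of round $r$, with $t_0=0$. We show by induction that all earlier stages were ready, that $z(t_0)/n,\dots,z(t_r)/n$ satisfy (3), and that

$$
N(t_r)\le C_1n_r,\qquad t_r\le C_2n_r,\qquad Q_{b_L}(t_r)\ge n_r/C_3 .
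$$

Assume this for $r$. A finite sequence satisfying (3) extends to an infinite one by exact iteration, so $n_r/C\le\|z(t_r)\|\le Cn_r$.

Apply Lemma 2 to the $2L$ stages of the round in turn. Each old clock holds at least a fixed multiple of $n_r$, while $\Delta=O(n_r^{2/3})$. For large $n$ all these stages are ready, and the round lasts at most $CC_1n_r$ slots. The error in (10), divided by $n$, is $O(n^{-1/3}\Lambda^{2r/3})$, so (3) persists.

Next, $N(t_{r+1})\le C_1n_r/2+Cn_r$, which gives the first bound when $C_1\ge2C$. The second follows when $C_2\ge CC_1/(\Lambda-1)$. Finally, some data relay holds at least $\|z(t_r)\|\ge n_r/C$ packets at $t_r$, and it gains packets in every stage before its own drain stage. That stage has $\ell\ge n_r/C$. Hence $Q_{b_L}(t_{r+1})\ge n_r/C^{2L+1}$, which gives the third bound when $C_3\ge\Lambda C^{2L+1}$.

The stages therefore continue forever, and the network is never empty during a stage. By (6), the chain avoids 0 forever with probability at least $1/2$. Being irreducible, it is transient. ∎

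## Appendix B. Proof of Theorem IV.1

***A machine that lists $V$.*** Our machines have a finite control, finitely many stacks of infinite depth over finite alphabets, and two real registers $x_1,x_2$. The *reading* consists of the control state and the top symbols. It determines:

* the next control state;
* at most one push or pop on each stack;
* at most one operation on each register, either a *forward* operation $x\mapsto(x+i)/2$ with $i\in\{1,2\}$, or the inverse of one;
* whether the step is a *test*.

The registers are never read.

From the program for $V$ we construct a machine $\mathcal E$. Started with a marker $\#$ on each stack, it runs forever, never pops these markers, and uses only forward operations. For all initial register values in $[0,3]$, it has two properties.

* **(T1)** At every test, the open interval $(x_1,x_2)$ is contained in $V$.
* **(T2)** For each $\beta\in V\cap(1,2)$ there are $n$ and $\delta>0$, independent of the initial values, such that step $n$ is a test with $x_1+\delta\le\beta\le x_2-\delta$.

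Indeed, a word of $k$ forward operations maps $[0,3]$ onto an interval of length $3\cdot2^{-k}$, and these intervals cover $[1,2]$. Stacks can simulate any program. The machine lists all pairs of words whose two image intervals lie in a common listed interval of $V$. For each pair, it applies the words to the registers and performs a test.

***Running the machine from every configuration.*** The machine $\mathcal M$ has the stacks and registers of $\mathcal E$, a history stack, a call stack, and two counting stacks over $\{1,\#,*\}$. The symbol $*$ is read as 1 but is left in place by a pop, so it represents infinitely many 1's. The *count* of a stack is the number of consecutive 1's on top.

The machine executes the following procedure $\mathrm{Run}(X,Y)$, whose *argument* is the count of $X$.

1. Push $\#$ on $Y$ and on each stack of $\mathcal E$. Put $\mathcal E$ in its initial state.
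2. While the top of $X$ is 1: pop $X$, call $\mathrm{Run}(Y,X)$, and push 1 on $Y$. Then execute one step of $\mathcal E$ and push its reading on the history stack.
3. While the top of $Y$ is 1: pop $Y$, call $\mathrm{Run}(Y,X)$, and push 1 on $X$. Then pop a reading from the history stack and undo the corresponding step.
4. Pop $Y$ and each stack of $\mathcal E$, and return.

A call saves the line number and the control state of $\mathcal E$ on the call stack, and a return restores them. Each call and each return flips a control bit that records which counting stack plays the role of $X$. The tests of $\mathcal M$ are the tests of $\mathcal E$ executed in line 2.

A call with finite argument $n$ makes calls with arguments $0,\dots,n-1$ and then $n-1,\dots,0$. By induction, it returns within a time bounded in terms of $n$ and leaves all stacks and registers unchanged. Likewise, any call with argument at least $n$ executes the first $n$ steps of $\mathcal E$ within a time bounded in terms of $n$.

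**Lemma 4.** *From every configuration, $\mathcal M$ begins a call with argument at least $n$ within a time that depends only on $n$.*

*Proof.* As long as all new calls have arguments below $n$, each returns in bounded time with the stacks unchanged. In the current invocation, the arguments of successive calls increase in line 2 and decrease in line 3. This invocation therefore returns in bounded time. The same holds for the invocation to which it returns, and so on.

Let $n_i$ be the count of $X$ when the $i$-th of these invocations returns. Its caller finds count $n_i$ on its own stack $Y$. If $n_i\ge1$, the caller makes a call with argument at least $n_i-1$. Whether it resumes in line 2 or in line 3, it pushes one more 1, and it moves all the 1's on top of $Y$ to $X$ before returning. Thus $n_{i+1}\ge n_i+1$. Invocation $n+3$, at the latest, makes a call with argument at least $n$. ∎

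***A continuous map.*** Number the control states, and the symbols of each alphabet, by integers in $\{1,\dots,J\}$. Put $B=100J$. Encode a stack $\sigma_0\sigma_1\cdots$ as $\sum_i\sigma_iB^{-i}$, which is within $1/99$ of its top symbol. Pushing $\sigma$ is the map $s\mapsto\sigma+s/B$, and popping $\sigma$ is its inverse.

Let $x$ collect the registers, the control state and the stacks. A step of $\mathcal M$ with reading $I$ is then a rational affine map $F_I$. Let $D_I(x)$ be the maximum-norm distance from the control and stack coordinates of $x$ to $I$. With one more coordinate $w$, which will accumulate the test results, put

$$
\nu=\min\{2-6\min_ID_I(x),\ 2x_1,\ 2x_2,\ 6-2x_1,\ 6-2x_2,\ 2-2w\}.
$$

Call $(x,w)$ *valid* if $\nu>0$. A valid point has a unique reading $I$ with $D_I(x)<1/3$. Let $K\ge3$ be an integer bounding the coordinates of $F_I(x)$ at valid points. With $\chi_I=6K(1/2-D_I(x))^+$, define coordinatewise

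$$
\tilde x=\sum_I\min\{F_I(x)^+,\chi_I\},\qquad
\tilde w=w+\sum_{I\text{ a test}}\min\{\beta-x_1,\ x_2-\beta,\ \chi_I\}^+ .
$$

At a valid point with reading $I$, we have $\tilde x=F_I(x)^+$. The increment $\tilde w-w$ is $\min\{\beta-x_1,x_2-\beta\}^+$ at a test and 0 otherwise.

Make $\nu,\tilde x,\tilde w$ homogeneous by multiplying every constant term, including $\beta$, by a new coordinate $u$. With a last coordinate $f$, define a map $\Phi$ of the nonnegative orthant $\mathbb R^d_+$ into itself by

$$
(u',x',w')=\min\{2Kf,\ (u,\tilde x,\tilde w)\},\qquad f'=\min\{u,\ \nu,\ 4f-2u\}^+ .
$$

If $f=0$, the image is 0. If $f'>0$, then $u>0$, the point $(x,w)/u$ is valid, and $2Kf>Ku$. In that case $(u',x',w')=(u,\tilde x,\tilde w)$.

**Lemma 5.** *Let $\beta\in(1,2)$.*

1. *If $\beta\in V$, some iterate of $\Phi$ is identically zero.*
2. *If $\beta\notin V$, there are $y^*$ and $\delta>0$ such that every sequence in $\mathbb R_+^d$ with $\|y^{(0)}-y^*\|\le\delta$ and $\|y^{(r+1)}-\Phi(y^{(r)})\|\le\delta(2B)^{-r}$ is bounded by a fixed constant and has $u\ge1/2$.*

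*Proof.* For part 1, suppose that $f>0$ after $r+1$ iterations. Then $u$ is constant, and we may take $u=1$. Points $0,\dots,r$ are valid. Their $x$-coordinates are positive, so consecutive points are related by the maps $F_I$.

Their readings are those of a true run of $\mathcal M$ from some configuration. A pushed symbol is read back correctly, the matching pop restores the previous value exactly, and the readings exposed by unmatched pops define the initial stack. The registers follow this run and stay in $(0,3)$.

By Lemma 4 and (T2), $w$ grows by a fixed positive amount in every window of a fixed length. Since $0\le w<1$, this bounds $r$ uniformly over all starting points. After that $f=0$, and the next iterate is 0.

For part 2, let $y^*$ have $u=f=1$ and $w=0$. Let its $x$ encode the start of $\mathrm{Run}(X,Y)$ with $*$ on top of $X$ and both registers equal to 1. This exact run never removes an initial stack symbol, and it uses an inverse register operation only to cancel a forward one. Its registers stay in $[1,2]$.

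We show by induction that $|u-1|$, $|f-u|$ and $w$ are at most $3\delta$, and that $x/u$ is within $C\delta$ of the exact run. For small $\delta$ these bounds give $\nu\ge u$ and $4f-2u\ge u$. Hence $\Phi$ preserves $u$, sets $f'=u$, and applies the correct $F_I$ to $x/u$. The bounds on $u$ and $f$ follow because the errors are summable. At step $i$, the vector $x/u$ incurs an error of at most $C'\delta(2B)^{-i}$.

The control coordinate is overwritten at each step. For a stack or register coordinate, let $\lambda_r$ be the product of the slopes of the first $r$ operations. The properties of the exact run give $B^{-r}\le\lambda_r\le1$. The deviation after $r$ steps is therefore at most

$$
C'\delta\lambda_r\Big(1+\sum_{i<r}\frac{(2B)^{-i}}{\lambda_{i+1}}\Big)\le C\delta\lambda_r.\tag{11}
$$

It remains to show that tests add nothing to $w$. Let step $r$ be a test in an invocation that began at step $r'$. The net operation on a register between these steps is the word written by $\mathcal E$, whose slope is $\lambda_r/\lambda_{r'}\ge\lambda_r$. By (11), the perturbed register equals the value that $\mathcal E$ produces from some initial value within $C\delta$ of $[1,2]$. By (T1), the tested interval lies in $V$, so it does not contain $\beta$. Thus $w$ accumulates only the summable errors. ∎

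***The wiring matrix.*** Consider circuits with inputs $y_1,\dots,y_d$ and gate values $v_i=\beta|y_i|$, where $y_i=\sum_{j<i}\omega_{ij}v_j$ for $i>d$. The outputs are $y_i'=\sum_{j>d}\omega_{ij}v_j$ for $i\le d$. All weights are integers independent of $\beta$.

Call a function $\psi$ of the inputs *available at depth $D$* if a positive integer multiple of $\beta^D\psi$ is an integer combination of gate values. Each $|y_i|$ with $i\le d$ is available at depth 1, and $\beta|y_i|$ at depth 0.

Gate values are nonnegative, so passing each through a new gate raises the depth by one. We can thus bring functions to a common depth and take rational linear combinations. One more gate takes an absolute value, and this also yields minima and positive parts. Hence, after a final layer of gates and an integer rescaling, some circuit computes

$$
y'=\Lambda\,\Phi(|y|),\qquad\Lambda=N_0\beta^D,\qquad N_0\ge(2B)^3,
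$$

where $|y|$ is taken coordinatewise.

Give each gate $\max|\omega_{ij}|$ *positive* indices and as many *negative* indices, intended to hold $y_i$ and $-y_i$. Use the even numbers up to $L$ for these, in the order of the gates, with $L$ even. Rows and columns of odd index are zero, so $W_{k+1,k}=0$.

In the row of a positive index of gate $i$, put $-\operatorname{sgn}\omega_{ij}$ in $|\omega_{ij}|$ positive and $|\omega_{ij}|$ negative columns of gate $j$. Rows of negative indices get the opposite entries. Since

$$
-\varphi(y)-\varphi(-y)=\beta|y|,
$$

these entries add $\pm\omega_{ij}v_j$, as required.

Let $\iota(y)\in\mathbb R^L$ hold $\pm y_i$ at the indices of the input gates and 0 elsewhere. Then

$$
\Psi(\iota(y))=\Lambda\,\iota(\Phi(|y|)),\qquad\Psi(\mathbb R^L)\subset\iota(\mathbb R^d).\tag{12}
$$

For the inclusion, note that an index of a non-input gate receives contributions only before it is reset. The indices of an input gate are reset first and then receive equal or opposite contributions.

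If $\beta\in V$, then (12) and Lemma 5 show that $\Psi$ is nilpotent.

If $\beta\notin V$, take $z^*=\iota(y^*)$ and any sequence satisfying (3). Put $y^{(0)}=y^*$, and define $y^{(r+1)}$ by $\Psi(z^{(r)})=\Lambda^{r+1}\iota(y^{(r+1)})$. Then $\|z^{(r)}-\Lambda^r\iota(y^{(r)})\|\le\delta\Lambda^{2r/3}$. Since $\Psi$ is Lipschitz and $\Phi$ is nonnegative, (12) gives

$$
\big\|\,|y^{(r+1)}|-\Phi(|y^{(r)}|)\big\|\le C\delta\Lambda^{-r/3}\le C\delta(2B)^{-r}.
$$

For small $\delta$, Lemma 5 yields $1/2\le\|y^{(r)}\|\le C$. Hence $\Psi$ is escaping. Every step of the construction of $W$ is effective in the program for $V$. ∎
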